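\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\lm{\lambda}
\def\veps{\varepsilon}
\def\hmu{\widehat\mu}
\def\hb{\widehat b}
\def\HD{{\rm HD}}
\def\cE{{\cal E}}
\def\cL{{\cal L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\par\nopagebreak\smallskip\noindent}

\begin{document}
\title{\bf Sharp Rates for Kink Point Recovery by $\ell_1$ Trend Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the $\ell_1$ trend filter finds the kink points of a continuous piece-wise linear trend. We show that the sign consistency theorem of Gao and Ahmed (2021) is false as stated, and we replace it by sharp results. First, we prove a two-sided localization bound, with correct signs and no post-processing, for any number $J$ of kinks. For alternating signs, comparable segments and comparable slope changes, we then find the exact order of the localization error as a function of the tuning parameter. Unless the segment lengths are specially balanced, the best error is of order $1+(\sigma^2\log(J+1)/a^2)^{1/3}$, where $\sigma$ is the noise level and $a$ the smallest slope change, and data-driven tuning cannot improve it. For fixed $J$ and comparable segments, sign consistency requires lengths in the ratio $1:\sqrt2:\cdots:\sqrt2:1$, and it is attained for that ratio. Finally, no tuning rule is consistent for both the mean and the kink set, which settles a question left open by Gao and Ahmed.
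\end{abstract}

\noindent Keywords: Change point, Hausdorff distance, $\ell_1$ regularization, Linear trend filtering, Sign consistency.

\section{Introduction}

Many time series are summarized by a few straight lines joined end to end. The times at which the slope changes are often of more interest than the lines. The $\ell_1$ trend filter of Kim {\it et al.} (2009) produces such a summary by convex optimization, and its kinks are commonly read as estimated change points. We ask how far this reading is justified.

\subsection{Model assumptions and some background}
Consider the model
\[
y_t=\mu^0_t+\veps_t,\qquad 1\le t\le n,
\]
and write $\Delta f_t=f_{t-1}-2f_t+f_{t+1}$. A {\it kink} of a vector $f$ is a point $1<t<n$ with $\Delta f_t\ne0$, and its {\it sign} is that of $\Delta f_t$. For $\lm>0$, the linear trend filter (LTF) is
\begin{equation}\label{ltf}
\hmu(\lm)=\arg\min_\mu\Big\{\frac12\sum_{t=1}^n(y_t-\mu_t)^2+\lm\sum_{t=2}^{n-1}|\Delta\mu_t|\Big\}.
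\end{equation}
It is {\it sign consistent} if its kinks and their signs equal those of $\mu^0$ with probability tending to one.

Let $\mu^0$ have $J$ kinks, smallest slope change $a$ and shortest segment length $m$. Gao and Ahmed (2021, Theorem 2) state that the LTF is sign consistent if $a^2m^3\to\infty$ and $\lm$ lies between a multiple of $\log n$ and $2am$. They also suggest, without proof, that estimation consistency and sign consistency may be incompatible.

Rojas and Wahlberg (2014b) argued heuristically that the LTF locates the kinks approximately when their signs alternate, and creates false kinks between two true kinks of equal sign. They had proved such statements for piece-wise constant signals (Rojas and Wahlberg, 2014a). Mehrizi and Chenouri (2020) study a modified path algorithm, which is a different estimator.

The best rigorous localization bound we know for \eqref{ltf} comes from Lin {\it et al.} (2016): each true kink has an estimated kink within a distance of order $(\|\hmu-\mu^0\|_2^2/a^2)^{1/3}$. Bounds on this norm are given by Guntuboyina {\it et al.} (2020) and Ortelli and van de Geer (2021). For comparable segments, the latter lead to the distance $\{\sigma^2J\log(n/J)\log n/a^2\}^{1/3}$. This bound is one-sided, and it controls neither signs nor false kinks. For other estimators, Baranowski {\it et al.} (2019) and Fearnhead {\it et al.} (2019) obtain the two-sided rate $(\sigma^2\log n/a^2)^{1/3}$. With $J$ fixed, least squares and penalized likelihood reach the faster parametric rate, up to a logarithm (Feder, 1975; Do {\it et al.}, 2026).

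For the LTF we replace the factor $J\log(n/J)\log n$ by $\log(J+1)$, control signs and false kinks, and prove matching lower bounds. We then determine when the LTF is sign consistent, and we prove the incompatibility that Gao and Ahmed suggested.

\subsection{Notations and Preliminaries}
Intervals are sets of integers. We use the following notation.
\begin{itemize}
\item The true kinks are $t_1<\dots<t_J$, with $J\ge1$. We put $t_0=1$ and $t_{J+1}=n$.
\item $\Delta\mu^0_{t_j}=s_ja_j$, with $s_j=\pm1$ and $a_j>0$. We put $s_0=s_{J+1}=0$ and $a=\min_ja_j$.
\item Segment $j$ is $[t_{j-1},t_j]$. It has slope $b_j$ and length $\ell_j=t_j-t_{j-1}$. We put $m=\min_j\ell_j$ and $M=\max_j\ell_j$.
\item Segment $j$ is a {\it stair} if $s_{j-1}=s_j$. The signs {\it alternate} if there is no stair.
\item $e=\hmu(\lm)-\mu^0$ is the estimation error.
\item $\HD(\lm)$ is the signed Hausdorff distance. It is the least $r$ such that every true kink has an estimated kink of the same sign within distance $r$, and conversely. It is $\infty$ if there is no such $r$.
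\item $\delta\in(0,1)$ is an error probability, $z=\log\{20(J+2)/\delta\}$ and $L=\log(J+1)$.
\end{itemize}
Sign consistency thus means $P(\HD(\lm)=0)\to1$. The positive constants $c,C$ may change from line to line.

\subsection{Structure of the paper}
Section 2 gives the deterministic identities behind our analysis. Section 3 states the main results, and Section 4 applies them to two examples. Section 5 is a discussion. All proofs are in Section 6.

\section{Analytical properties of $\ell_1$ trend filter}

\subsection{Dual representation}
By the Karush--Kuhn--Tucker conditions, $\hmu$ solves \eqref{ltf} if and only if there is a sequence $u$ with $u_0=u_1=u_n=u_{n+1}=0$ such that
\begin{equation}\label{kkt}
y-\hmu=\Delta u\ \text{ on }[1,n],\qquad |u|\le\lm,\qquad u_t=\lm\,{\rm sgn}(\Delta\hmu_t)\ \text{ at each kink of }\hmu .
\end{equation}
The {\it nodes} are the kinks of $\hmu$ together with $1$ and $n$, which are given sign $0$. A {\it piece} is an interval $[p,q]$ between consecutive nodes. It is {\it turning} if its ends have different signs, that is, if $u_p\neq u_q$.

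\subsection{Local least squares representation}
The problem decouples at each node if the observation there is shared between the two sides. Similar identities between knots are used in convex regression by Groeneboom {\it et al.} (2001).

\begin{lemma}\label{lem-id}
Let $p<q$ be nodes. There are weights $w_p,w_q\in[0,1]$ and $w_t=1$ for $p<t<q$ such that, with $\ip fg=\sum_{t=p}^qw_tf_tg_t$:
\begin{itemize}
\item[(i)] $\ip\phi{e-\veps}=b\,(u_q-u_p)$ for every affine $\phi$ of slope $b$;
\item[(ii)] if $p$ has sign $s=\pm1$ and $f_t=(x-t)_+$ with $p<x\le q$, then $s\ip f\veps\le s\ip fe$;
\item[(iii)] if $p$ and $q$ are both positive, then $\ip\phi{y-\hmu}\le0$ for every convex $\phi$.
\end{itemize}
\end{lemma}

Put $N=q-p$, $W=\ip11$, $\bar t=\ip t1/W$ and $V=\ip{t-\bar t}{t-\bar t}$. The weighted projection onto affine functions is
\begin{equation}\label{proj}
\Pi f(x)=\ip{f}{\,1/W+(x-\bar t)(t-\bar t)/V}.
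\end{equation}
If $N\ge3$, then $W=N+O(1)$, $\bar t=(p+q)/2+O(1)$ and $V=N^3/12+O(N^2)$, and also $W\ge cN$ and $V\ge cN^3$. On a turning piece of any length, (i) forces at least two weights to be positive, so $V>0$. Hence, on a piece that is turning or has $N\ge3$,
\begin{equation}\label{local}
\hmu=\Pi y+(u_q-u_p)\frac{t-\bar t}{V},\qquad \hb=\bar b+\frac{u_q-u_p+\ip{t-\bar t}\veps}{V}.
\end{equation}
Here $\hb$ is the slope of $\hmu$ and $\bar b$ is the slope of $\Pi\mu^0$. For any $f$, the slope of $\Pi f$ is a convex combination of the increments of $f$ on $[p,q]$.

\begin{lemma}\label{lem-cvx}
Let $N\ge3$ and let $f,g$ be convex on $[p,q]$. Then $\Pi f\le f$ at $p$ and at $q$, and $\ip{f-\Pi f}g\ge0$.
\end{lemma}

\section{Asymptotic properties}
We use two assumptions on the noise. The second implies the first.

\smallskip
{\it (A1). The $\veps_t$ are independent, and $E\exp(x\veps_t)\le\exp(\sigma^2x^2/2)$ for all real $x$.}

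{\it (A2). The $\veps_t$ are independent $N(0,\sigma^2)$, with $\sigma>0$.}
\smallskip

\noindent Except for Theorem \ref{thm-sign}, the results hold for finite $n$, so $J$ may grow with $n$.

\subsection{Localization properties}

\begin{theorem}\label{thm-up}
Suppose (A1) holds, and put
\[
h=1+\Big(\frac{\sigma^2z}{a^2}\Big)^{1/3},\qquad R_0=h+\frac\lm{am^2},\qquad R=1+\frac{\sigma^2zM^4}{\lm^2}+\frac{\lm}{am^2}.
\]
There are universal constants $c,C$ with the following property. If $R\le cm$ and $d\ge CR_0$ is a fixed integer, then with probability at least $1-\delta$:
\begin{itemize}
\item[(a)] every true kink has an estimated kink of the same sign within distance $CR_0$;
\item[(b)] every estimated kink is within distance $CR$ of a true kink of the same sign, or lies in a stair whose ends have its sign;
\item[(c)] on every stair $[t_{j-1},t_j]$, we have $\sum_{t=t_{j-1}+d}^{t_j-d}|\Delta\hmu_t|\le C\sigma\sqrt z\,d^{-3/2}$.
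\end{itemize}
In particular, $\HD(\lm)\le CR$ on this event if the signs alternate.
\end{theorem}

The last claim uses $h\le R$, which follows from $x^{1/3}y^{2/3}\le x+y$. The choice $\lm^3=\sigma^2zaM^4m^2$ gives
\[
R=1+2(M/m)^{4/3}(\sigma^2z/a^2)^{1/3}.
\]
For bounded $M/m$, the hypothesis then reduces to $m\ge C$ and $a^2m^3\ge C\sigma^2z$. This is a finite-sample form of the signal condition of Gao and Ahmed. The bound in (c) is at most $Ca(h/d)^{3/2}$, so the false kinks deep inside a stair are small.

To obtain the exact order we need the following conditions, where $K$ is a constant.

\smallskip
{\it (B1). $M\le Km$.}

{\it (B2). The signs alternate and $\max_ja_j\le Ka$.}
\smallskip

\noindent Define
\[
\gamma_j=\frac{6|s_j-s_{j-1}|}{\ell_j^2},\qquad \omega=m^2\max_{1\le j\le J}|\gamma_j-\gamma_{j+1}|\in[0,12],
\]
\[
H(\lm)=\frac{\sigma^2Lm^4}{\lm^2}+\frac{\omega\lm}{am^2}+\frac\sigma a\sqrt{\frac Lm}.
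\]
The number $\omega$ measures the imbalance of the segment lengths. The first term of $H$ is the spread of the cluster of estimated kinks around a true kink. The other two are the bias and the random error of the center of that cluster.

\begin{theorem}\label{thm-order}
Suppose (A2), (B1) and (B2) hold. There are $c,C$, depending only on $K$ and $\delta$, such that each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] If $m\ge C$ and $C\sigma\sqrt L\,m^{3/2}\le\lm\le c\,am^3$, then $\HD(\lm)\le C\{1+H(\lm)\}$.
\item[(b)] For any fixed $\lm>0$, $\ 1+\HD(\lm)\ge c\min\{m,H(\lm)\}$.
\item[(c)] $1+\inf_{\lm>0}\HD(\lm)\ge c\min\{\omega^2m,\ (\omega^2\sigma^2L/a^2)^{1/3}\}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Suppose in addition that $m\ge C$ and $a^2m^3\ge C\sigma^2L$. Then the best order of $1+\HD(\lm)$ over deterministic $\lm$ is $1+R_*$, and it is attained at $\lm_*$, where
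\[
R_*=\Big(\frac{\omega^2\sigma^2L}{a^2}\Big)^{1/3}+\frac\sigma a\sqrt{\frac Lm},\qquad \lm_*=\sigma m^2\sqrt{L/R_*}.
\]
If the first term of $R_*$ is the larger, no data-driven $\lm$ has a better order.
\end{corollary}

The exception for stairs in Theorem \ref{thm-up}(b) cannot be removed, however strong the signal. This confirms the heuristic of Rojas and Wahlberg (2014b).

\begin{theorem}\label{thm-stair}
Suppose (A2) holds and there is a stair. Then $1+\inf_{\lm>0}\HD(\lm)\ge cm$ with probability at least $1-\delta$, where $c$ depends only on $\delta$.
\end{theorem}

\subsection{Sign consistency properties}
The points
\[
\tau_j=\frac{1+(j-1)\sqrt2}{2+(J-1)\sqrt2},\qquad1\le j\le J,
\]
divide the unit interval in the ratio $1:\sqrt2:\dots:\sqrt2:1$.

\begin{theorem}\label{thm-sign}
Suppose (A2) and (B1) hold, with $J$ and $K$ fixed. Let $n\to\infty$, and let $\mu^0$, $\sigma$ and the deterministic $\lm$ depend on $n$.
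\begin{itemize}
\item[(a)] If the LTF is sign consistent, then the signs alternate for large $n$, and
\[
t_j=n\tau_j+O(1)\ \text{ for all }j,\qquad \lm/(\sigma n^{5/2})\to\infty,\qquad \lm=O(an^3).
\]
\item[(b)] There is $c=c(J)>0$ such that the LTF is sign consistent if the signs alternate and
\[
t_j=\lceil n\tau_j\rceil\ \text{ for all }j,\qquad \lm/(\sigma n^{5/2})\to\infty,\qquad\lm\le c\,an^3 .
\]
\end{itemize}
\end{theorem}

So only a bounded number of the configurations allowed by (B1) can be recovered exactly. For the configuration in (b), a sign consistent $\lm$ exists if and only if $a^2n/\sigma^2\to\infty$.

Accurate kinks also have a price in estimation error. The next theorem needs neither (B1) nor (B2).

\begin{theorem}\label{thm-both}
Suppose (A2) holds. There is $c=c(\delta)>0$ with the following property. Let $r\ge0$ be an integer with $2r<m$ and $r+1\le cn/(J+1)$. Then, with probability at least $1-\delta$,
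\[
\frac1n\|\hmu(\lm)-\mu^0\|_2^2\ \ge\ \frac{c\,\sigma^2}{r+1}\qquad\text{for every $\lm>0$ with }\HD(\lm)\le r .
\]
For $r=0$, the bound holds for every $\lm$ that recovers the kink set, whatever the estimated signs.
\end{theorem}

\subsection{Additional comments}

{\it Comment 1: Theorem 2 of Gao and Ahmed (2021) is false as stated.}

Take Gaussian noise, $J=1$, $t_1=\lceil n/2\rceil$, $a=\sigma=1$ and $\lm=\sqrt n$. All their conditions hold. But $H(\lm)\ge m$, so Theorem \ref{thm-order}(b) gives $P(\HD(\lm)=0)\to0$. By Theorem \ref{thm-sign}, this signal requires $\lm/n^{5/2}\to\infty$. Even $\HD(\lm)=o_P(n)$ requires $\lm/n^{3/2}\to\infty$. This excludes part of the range $\lm=n^\alpha$, $1<\alpha<2$, proposed by Rojas and Wahlberg (2014b).

\medskip
\noindent{\it Comment 2: An LTF cannot be consistent for the mean and for the kink set simultaneously.}

Let $1\le J=o(n)$, and let $\lm$ be chosen by any rule, even one that knows $\mu^0$. If the kink set is recovered with probability tending to one, then Theorem \ref{thm-both} with $r=0$ shows that $\|\hmu-\mu^0\|_2^2/(n\sigma^2)$ is bounded away from zero in probability. This proves the suggestion in Comment 2 of Gao and Ahmed. A conflict between prediction-optimal tuning and selection is known for the LASSO (Leng {\it et al.}, 2006). Here correct selection rules out consistency at any rate.

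\section{Examples}
We apply the theorems to the two designs simulated by Gao and Ahmed (2021). No new simulations are reported.

Their first design has slopes $(-30,0,30)$, so the middle segment is a stair. For a suitable $\lm$, Theorem \ref{thm-up} shows that both kinks are found and that the false kinks far from them are small. By Theorem \ref{thm-stair}, $\HD(\lm)$ is nevertheless at least of order $n$ along the whole path.

Their second design has five equal segments and alternating signs, so $\omega\to6$. Under the conditions of Corollary \ref{cor}, the best order of $1+\HD(\lm)$ is $1+(\sigma/a)^{2/3}$. It is attained with $\lm$ of order $\sigma^{2/3}a^{1/3}n^2$. By Theorem \ref{thm-sign}, no deterministic $\lm$ is sign consistent, however small the noise.

\section{Discussion}
The penalty displaces the fitted line at the ends of segment $j$ by about $\lm\gamma_j$. This bias suppresses false kinks, which explains both the trade-off in Theorem \ref{thm-both} and the failure on stairs, where $\gamma_j=0$. When two adjacent lines are displaced by different amounts, their intersection moves. Balancing the two effects gives the cube-root rate.

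Several questions remain. Our lower bounds use Gaussian noise, and the exact order uses (B1) and (B2). The optimal $\lm_*$ depends on unknown quantities. Theorem \ref{thm-sign} determines the recoverable configurations only up to bounded shifts of the kinks.

\section{Technical proofs}
The problem is invariant under $y\mapsto-y$ and $t\mapsto n+1-t$. We use both symmetries freely.

\head{Proof of Lemma \ref{lem-id}}
Let $v_t=u_{t+1}-u_t$. At an estimated kink $p$, the sequence $u$ has an extremum. So $v_p$ and $-v_{p-1}$ do not have opposite signs, and their sum is $\Delta u_p$. Hence $v_p=w_p\Delta u_p$ for some $w_p\in[0,1]$. For $p=1$ this holds with $w_p=1$. Likewise $-v_{q-1}=w_q\Delta u_q$. Two summations by parts give
\[
\ip\phi{y-\hmu}=\sum_{p<t<q}u_t\Delta\phi_t+u_p(\phi_{p+1}-\phi_p)-u_q(\phi_q-\phi_{q-1}).
\]
Since $y-\hmu=\veps-e$, this proves (i). In (ii) the right side is $u_x-u_p$, and $s(u_x-u_p)\le0$. In (iii) it is $\sum_{p<t<q}(u_t-\lm)\Delta\phi_t\le0$. $\Box$

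\head{Proof of Lemma \ref{lem-cvx}}
The function $\phi=f-\Pi f$ is convex and orthogonal to affine functions. If $\phi_p<0$, then $\{\phi<0\}=[p,i]$ for some $i$, so $(t-i-\frac12)\phi_t\ge0$ for all $t$. Orthogonality forces $\phi_{p+1}=\phi_{p+2}=0$, and convexity gives $\phi_p\ge0$, a contradiction. The same argument applies at $q$.

If $\phi\ge0$, then $\phi$ vanishes wherever $w>0$, so $\ip\phi g=0$. Otherwise $\{\phi<0\}=[i,i']$ with $p<i\le i'<q$. Let $l$ be the affine function equal to $g$ at $i-1$ and $i'+1$. Then $\phi\,(g-l)\ge0$ pointwise, so $\ip\phi g=\ip\phi{g-l}\ge0$. $\Box$

\head{Three preliminary bounds}
For $\rho\ge1$ put $\eta_\rho=\sigma\sqrt{z/\rho}$. Let $\cE(\rho)$ be the event that $|\sum_{t\in I}\veps_t|\le3\eta_\rho(\rho+k)$ for all $0\le j\le J+1$, all $k\ge0$ and all intervals $I\subset[t_j-k,t_j+k]\cap[1,n]$.

Let $S_i$ be the sum of $i$ consecutive errors from a fixed starting point. Apply the maximal inequality to the supermartingale $\exp(xS_i-x^2\sigma^2i/2)$ with $x=\sqrt{2z/\rho}/\sigma$. It gives
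\[
P\{|S_i|\ge\eta_\rho(\rho+i)/\sqrt2\ \text{ for some }i\}\le2e^{-z}.
\]
We use this rightwards from each $t_j$ and leftwards from each $t_j-1$, and obtain $P(\cE(\rho))\ge1-\delta/5$. On $\cE(\rho)$, summation by parts gives
\begin{equation}\label{noise}
\Big|\sum_t\phi_t\veps_t\Big|\le C\eta_\rho(\rho+k)\,{\rm TV}(\phi)\qquad\text{for all $\phi$ supported in }[t_j-k,t_j+k].
\end{equation}
Here TV is the total variation of $\phi$ extended by zero. If $\phi$ is an affine or hinge function on an interval, multiplied by the weights $w$, then ${\rm TV}(\phi)\le C\max|\phi|$.

\begin{lemma}\label{lem-tent}
Suppose $m\ge C$, $\rho\le m$ and $\cE(\rho)$ holds. Let $\psi\geq0$ be a symmetric tent function inside segment $j$, with sum one and width at least $\ell_j/10$. Then $|\sum\psi_te_t|\le C(\lm/\ell_j^2+\eta_\rho)$. If $e$ equals an affine function $l$ on a subinterval of the segment of length at least $\ell_j/2$, then $|l|\le C(\lm/\ell_j^2+\eta_\rho)$ within distance $\ell_j$ of the segment.
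\end{lemma}
{\it Proof.} We have $\sum\psi e=\sum\psi\veps-\sum u\Delta\psi$, with ${\rm TV}(\psi)\le C/\ell_j$ and $\sum|\Delta\psi|\le C/\ell_j^2$. For the second claim, use two tents in the subinterval whose centers are at least $\ell_j/4$ apart. $\Box$

\medskip
Now let $[p,q]$ be a piece with $t_{j-1}<p<t_j<q$. Put $D=t_j-p$, $f_t=(t_j-t)_+$ and $F=\ip f1$. If $D=1$ then $F=w_p$, and otherwise $D^2/4\le F\le D^2$. In both cases
\begin{equation}\label{hinge}
F\le D^2,\qquad \ip ff\ge DF/4,\qquad\max_tw_tf_t\le4F/D .
\end{equation}
Let $l$ be the affine function that equals $e$ just to the right of $t_j$. Then
\begin{equation}\label{over}
s_je=s_jl-a_jf\qquad\text{on }[p,\min(q,t_{j+1})].
\end{equation}

\begin{lemma}\label{lem-over}
Suppose $p$ has sign $s_j$, $F>0$, and $|l|\le B$ on $[p,t_j]$. Then on $\cE(\rho)$ we have $a_jD^2\le C\{DB+\eta_\rho(\rho+D)\}$.
\end{lemma}
{\it Proof.} Lemma \ref{lem-id}(ii) and \eqref{over} give $a_j\ip ff\le BF+|\ip f\veps|$. Now use \eqref{noise} and \eqref{hinge}. $\Box$

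\head{Proof of Theorem \ref{thm-up}}
Let $c_1$ be a small universal constant and put $\rho=1+\sigma^2zM^4/(c_1\lm)^2$. Then $\eta_\rho\le c_1\lm/M^2$. We work on $\cE(\rho)\cap\cE(h)\cap\cE(d)$. Put $k=\lfloor\kappa m\rfloor$, where the universal constant $\kappa\le1/20$ is fixed in Step 2. The constant $c$ of the theorem is chosen last, so $\rho/k$, $R/k$ and $\lm/(am^3)$ are as small as we need.

\medskip\noindent{\it Step 1: each $t_j$ has a node $\pi_j$ of sign $s_j$ within distance $k$.}
Suppose not, and let $s_j=1$. Put $\psi_t=\Psi((t-t_j)/k)$, where $\Psi\ge0$ is a fixed smooth function with $\Psi(0)=1$ and $\Psi(x)=0$ for $|x|\ge1$. Then
\[
a_j\le-\sum\psi\,\Delta e=-\sum(\Delta\psi)\veps+\sum(\Delta\Delta\psi)u\le C_\kappa(\eta_\rho/m+\lm/m^3)\le 2C_\kappa\lm/m^3,
\]
a contradiction. Put $\pi_0=1$ and $\pi_{J+1}=n$. Every piece $[p,q]$ lies in some $[\pi_{j-1},\pi_j]$, so its length is at most $1.1M$. By \eqref{noise},
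\begin{equation}\label{small}
|\ip{t-x}\veps|\le C\eta_\rho M^2\le\lm/2\qquad\text{for all real $x$ with }p\le x\le q.
\end{equation}

\noindent{\it Step 2: the sign pattern.}
Call a turning piece {\it falling} if $u_q<u_p$, and {\it rising} otherwise. The two types alternate. The kinks between a falling piece and the next rising piece are negative, and those between a rising piece and the next falling piece are positive. So $\hb$ is larger on a falling piece than on the neighboring rising pieces. By \eqref{local} and \eqref{small}, $\bar b>\hb$ on falling pieces and $\bar b<\hb$ on rising pieces. Hence $\bar b$ too is larger on a falling piece than on the neighboring rising pieces.

Consider $[\pi_{j-1},\pi_j]$. By symmetry we may assume $s_{j-1}=s_j=1$ or $s_{j-1}>s_j$. In the first case the true slopes on this interval are nondecreasing. A first turning piece would be falling and would be followed in the interval by a rising piece, which is impossible. So there is no turning piece.

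In the second case the interval contains a falling piece. A rising piece in the interval would have a falling piece before it in the interval unless $j=1$, and one after it unless $j=J+1$. But the true slopes there are first nondecreasing and then nonincreasing, so their averages over three successive blocks cannot have a strict dip. For $j=1$ they are nonincreasing, and for $j=J+1$ they are nondecreasing, which excludes the two remaining cases. So the interval contains exactly one turning piece, which we call $I_j$.

The fitted slope on $I_j$ is the largest on $[\pi_{j-1},\pi_j]$, and it is at most $b_j-\lm/(2V)$. So all increments of $e$ on $[t_{j-1}+k,t_j-k]$ are at most $-\lm/(2V)$. Apply Lemma \ref{lem-tent} to two translates of a tent in this interval, at least $\ell_j/3$ apart. This gives $\ell_j\lm/V\le C\lm/\ell_j^2$. Since $V\le2N^3$, the length of $I_j$ is at least $c_0\ell_j$, where $c_0$ does not depend on $\kappa$.

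Fix $\kappa=\min(1/20,c_0/3)$. Every turning piece is now longer than $2k$. Hence {\it all nodes within distance $k$ of $t_j$ have sign $s_j$.} A piece containing $t_j$ has an end within distance $k$ of $t_j$. It follows that $\mu^0$ is convex on any piece with two positive ends. Also, all estimated kinks in a stair have the sign of its ends.

\medskip\noindent{\it Step 3: turning pieces nearly cover their segments.}
If $t_j$ is interior to a turning piece, let $o_j\le k$ be its distance to the nearer end of that piece. Otherwise put $o_j=0$. We claim that
\begin{equation}\label{under}
\text{the right end of $I_j$ and the left end of $I_{j+1}$ are within $\max(6\rho,2o_j)$ of $t_j$,}
\end{equation}
whenever these pieces exist. By symmetry it suffices to treat $I_{j+1}=[p,q]$ with $s_j=1$ and $D=p-t_j\ge6\rho$. On $[t_j,q]$, the fit $\hmu$ is convex and $\mu^0$ is concave, so $e$ is convex.

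We first show that $e>\theta:=\lm/(4M^2)$ on $[t_j,p]$. Otherwise $\{t\in[p,q]:e_t\le\theta\}$ has the form $[p,x]$, or it is empty and we put $x=p$. Then $(x-t)(e_t-\theta)\le0$ on $[p,q]$, so $\ip{x-t}e\le\theta M^2=\lm/4$. But Lemma \ref{lem-id}(i) and \eqref{small} give $\ip{x-t}e\ge\lm/2$.

Let $q'$ be the first node in $[t_j,p]$. If $q'<p$, then Lemma \ref{lem-id}(i) on $[q',p]$ with $\phi=1$ gives
\[
\theta(p-q'-1)\le C\eta_\rho D\le\theta D/4 .
\]
So in all cases $q'\ge t_j+D/2$. Let $p'<t_j$ be the node before $q'$. If $p'$ were positive, then \eqref{local}, Lemma \ref{lem-cvx} and \eqref{noise} on $[p',q']$ would give $e_{q'}\le\Pi\veps(q')\le C\eta_\rho<\theta$, which is false. So $[p',q']$ is the turning piece $I_j$, and $o_j=q'-t_j\ge D/2$. This proves \eqref{under}.

\medskip\noindent{\it Step 4: proof of (b).}
By \eqref{under}, the ends of each $I_j$ are within $m/10$ of the ends of segment $j$. So Lemma \ref{lem-tent} allows $B=C\lm/m^2$ in Lemma \ref{lem-over}. We apply the latter on $\cE(h)$, noting that $\eta_h\le ah$. If $o_j\ge2h$, it gives $ao_j^2\le Co_j(\lm/m^2+ah)$. Hence $o_j\le CR_0$ in all cases.

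If segment $j$ is not a stair, its estimated kinks lie outside the interior of $I_j$. By \eqref{under}, each is within $CR\le k$ of a true kink, and so has the sign of that kink. Stairs were treated in Step 2.

\medskip\noindent{\it Step 5: proof of (a).}
By Steps 2 and 4, only the case where $t_j$ is interior to a non-turning piece $[p,q]$ remains. Assume $s_j=1$ and $D=t_j-p\le q-t_j$, and take $f$ and $F$ as in \eqref{hinge}. If $N<3$ or $F=0$, then $D=1$. Otherwise put $\phi=f-\Pi f$. Lemma \ref{lem-id}(iii) gives $\ip\phi y\le0$. Since $\mu^0-a_jf$ is convex, Lemma \ref{lem-cvx} gives $\ip\phi{\mu^0}\ge a_j\ip\phi\phi$. Thus $a_j\ip\phi\phi\le|\ip\phi\veps|$.

We have $\ip\phi\phi\ge cDF$. For $D\ge2$, this holds because $\phi$ has slope at least $1/2$ in modulus on $[p+1,t_j]$ or on $[t_j,t_j+D-1]$. For $D=1$, it holds because $\Delta\phi_{t_j}=1$ and the three weights involved are at least $F$. Also $|\Pi f|\le CF/N$ by \eqref{proj}, so \eqref{noise} and \eqref{hinge} give $|\ip\phi\veps|\le C\eta_h(h+D)F/D$. Therefore $a_jD^2\le C\eta_h(h+D)$, and
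\begin{equation}\label{same}
D\le Ch,\qquad a_jF\le C\sigma\sqrt{zh}.
\end{equation}

\noindent{\it Step 6: proof of (c).}
Let $[t_j,t_{j+1}]$ be a positive stair, so that $e$ is convex on it. Let $q$ be the first estimated kink in $[t_j+d,t_{j+1}-d]$; if there is none, we are done. We claim that $e_q-e_{q-1}\ge-C\eta_d/d$. Let $q'$ be the first node in $[t_j,q]$.

Suppose $q-q'\ge(q-t_j)/2$. Lemma \ref{lem-id}(i) on $[q',q]$ gives $\Pi e=\Pi\veps$. By \eqref{noise}, this function has slope at most $C\eta_d/d$ in modulus. The claim follows from the convexity of $e$.

Otherwise $q'>t_j+d/2$. By Step 4, the piece $[p',q']$ containing $t_j$ is not turning, and by \eqref{same} its nearer end is $p'$. The slope of $e$ on $[t_j,q']$ is then that of $\Pi(a_jf+\veps)$. Its modulus is at most $C(a_jF/d^2+\eta_d/d)\le C\eta_d/d$, by \eqref{same}. Convexity again gives the claim.

By symmetry, the increment of $e$ after the last kink in $[t_j+d,t_{j+1}-d]$ is at most $C\eta_d/d$. The sum in (c) is the difference of these two increments. $\Box$

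\head{Two lemmas for the remaining theorems}
From now on the noise is Gaussian. Constants may depend on $\delta$, and on $K$ where (B1) is assumed. In particular $z\asymp L$. For a sign $s$ and integers $r\ge1$ and $k\ge4r$, define
\[
G_j(s,r,k)=\min\ s\sum_{t\ge p}w_t(t_j+k-t)_+\veps_t .
\]
The minimum is over $p\geq1$ with $|p-t_j|\le r$ and over $w_p\in[0,1]$, with $w_t=1$ for $t>p$. Suppose a piece $[p,q]$ has $|p-t_j|\le r$ and $q\ge t_j+k$, and that $p$ has sign $s$. Then Lemma \ref{lem-id}(ii) and a direct summation give
\begin{equation}\label{test}
G_j(s,r,k)\le s\ip{(t_j+k-t)_+}e,\qquad \ip{(t_j+k-t)_+}1\le k^2 .
\end{equation}

\begin{lemma}\label{lem-gauss}
There are constants $\Lambda\ge5$ and $c>0$ such that each of the following holds with probability at least $1-\delta/5$.
\begin{itemize}
\item[(i)] Fix $j$ and $r$ with $2\Lambda r\le\ell_{j+1}$. For each sign $s$ there is $k\in[4r,\Lambda r]$ with $G_j(s,r,k)\ge\sigma k^{3/2}$.
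\item[(ii)] Fix $r$ with $2\Lambda r\le m$. There are $j$ and $k\in[4r,\Lambda r]$ with $G_j(s_j,r,k)\ge c\sigma\sqrt L\,k^{3/2}$.
\end{itemize}
\end{lemma}
{\it Proof.} Let $T(x)$ be the largest absolute sum of errors over subintervals of $[t_j-x,t_j+x]\cap[1,n]$. Doob's inequality gives $ET(x)\le C\sigma\sqrt x$. For $r\le x\le k/4$, summation by parts gives
\[
G_j(s,r,k)\ge sX-CkT(x),\qquad X=\sum_{t>t_j+x}(t_j+k-t)_+\veps_t .
\]
The variable $X$ is Gaussian with variance at least $c\sigma^2k^3$, and it is independent of $T(x)$.

For (i), take $(x,k)=(A^{i-1}r,A^ir)$ for $1\le i\le i_0$, with an integer $A\ge5$. The corresponding $X$ are independent, and each has $sX\ge2\sigma k^{3/2}$ with probability at least a universal $p_0>0$. Choose $i_0$ with $2(1-p_0)^{i_0}\le\delta/10$. By Markov's inequality, $CkT(x)\le\sigma k^{3/2}$ for all $i\le i_0$ except with probability $Ci_0A^{-1/2}$. Choose $A$ to make this at most $\delta/10$, and put $\Lambda=A^{i_0}$.

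For bounded $J$, (ii) follows from (i). For large $J$, take $(x,k)=(r,4r)$. Since $T(r)\le C\sigma\sqrt r$ with probability at least $1/2$,
\[
P\{G_j(s_j,r,k)\ge c\sigma\sqrt Lk^{3/2}\}\ge\tfrac12P\{N(0,1)\ge C(1+c\sqrt L)\}\ge J^{-1/2}
\]
for small $c$. These $J$ events involve disjoint sets of errors. So all of them fail with probability at most $\exp(-\sqrt J)\le\delta/5$. $\Box$

\medskip
Suppose $\HD(\lm)\le r\le m/10$. Then the estimated kinks form $J$ clusters, and cluster $j$ has sign $s_j$ and lies within $r$ of $t_j$. Let $I_j$ now denote the piece whose ends are within $r$ of $t_{j-1}$ and $t_j$. Let $l_j$ be the fitted line on $I_j$ minus the true line of segment $j$. On $\cE(m)$, for $m\ge C$, Lemma \ref{lem-tent} gives
\begin{equation}\label{B}
|l_j|\le B:=C(\lm/m^2+\eta_m)\qquad\text{within distance $\ell_j$ of segment $j$.}
\end{equation}
Let $E_j$ be the least squares line through the points $(t,\veps_t)$ with $t_{j-1}<t<t_j$. Put
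\[
Z_j=E_j(t_j)-E_{j+1}(t_j),\qquad Y_j=\lm(\gamma_j-\gamma_{j+1})+s_jZ_j .
\]
On $\cE(m)$ we have $|Z_j|\le C\eta_m$.

\begin{lemma}\label{lem-center}
Suppose the signs alternate, (B1) holds, $m\ge C$, $1\le r\le m/10$ and $r\le\rho\le m$. On $\cE(m)\cap\cE(\rho)$, every $\lm$ with $\HD(\lm)\le r$ satisfies, for all $j$,
\begin{align}
A_j:=\sum_{|t-t_j|\le r}|\Delta\hmu_t|&=a_j+O(\lm/m^3+\eta_m/m),\label{mass}\\
\sum_{|t-t_j|\le r}|\Delta\hmu_t|\,(t-t_j)&=Y_j+O(\lm r/m^3+\sigma\sqrt{z\rho}/m),\label{center}\\
\lm&\le C(am^3+\eta_mm^2).\label{top}
\end{align}
\end{lemma}
{\it Proof.} The fitted lines on $I_{j+1}$ and $I_j$ differ at $x$ by $\sum_{|t-t_j|\le r}\Delta\hmu_t\,(x-t)$. Comparing slopes and using \eqref{B} gives \eqref{mass}. Taking $x=t_j$ shows that the left side of \eqref{center} equals $s_j\{l_j(t_j)-l_{j+1}(t_j)\}$. By \eqref{local}, each $l_i(t_j)$ with $i\in\{j,j+1\}$ is the sum of three terms.

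The penalty term is $\lm(s_i-s_{i-1})(t_j-\bar t)/V=\lm s_j\gamma_i+O(\lm r/m^3)$.

The noise term is $\Pi\veps(t_j)$. Its kernel in \eqref{proj} and the kernel of $E_i(t_j)$ are affine functions of size $O(1/m)$, and they differ by $O(r/m^2)$. Their supports and weights differ only within $r$ of $t_{i-1}$ and $t_i$. So \eqref{noise} gives
\[
|\Pi\veps(t_j)-E_i(t_j)|\le C(\eta_mr/m+\eta_\rho\rho/m)\le C\sigma\sqrt{z\rho}/m.
\]

The third term is the projection of the hinges, at most two, that arise when $I_i$ extends past a true kink $t_{j'}$. Each contributes $O(a_{j'}F/m)$. By \eqref{hinge} and Lemma \ref{lem-over}, this is $O((rB+\sigma\sqrt{z\rho})/m)$. The three estimates prove \eqref{center}.

For \eqref{top}, choose $j$ with $a_j=a$ and assume $s_j=1$. On $I_j$ and $I_{j+1}$ we have $|\ip{t-\bar t}\veps|\le C\eta_mm^2$, and we may assume that this is at most $\lm/2$. The least true slope on $I_j$ is $b_j$, and the greatest on $I_{j+1}$ is $b_{j+1}$. By \eqref{local}, the fitted slope is at least $b_j+c\lm/m^3$ on $I_j$ and at most $b_{j+1}$ on $I_{j+1}$. It increases across cluster $j$, so $c\lm/m^3\le a$. $\Box$

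\head{Proof of Theorem \ref{thm-order}}
(a) The hypotheses imply those of Theorem \ref{thm-up}. We work on the event used in its proof, intersected with $\cE(m)$. Put $r=\max\{1,\HD(\lm)\}$. By \eqref{under}, $r\le m/10$ and
\[
r\le C(1+\sigma^2Lm^4/\lm^2)+2\max_jo_j .
\]
By \eqref{mass}, $A_j\ge a/2$. If $o_j>0$, all of cluster $j$ lies on one side of $t_j$, at distance at least $o_j$. So \eqref{center} with $\rho=m$ gives
\[
ao_j/2\le C(\omega\lm/m^2+\eta_m+\lm r/m^3).
\]
Hence $r\le C\{1+H(\lm)\}+Cr\lm/(am^3)$. The last term is at most $r/2$ when $c$ is small.

\medskip
For (b) and (c), let $r$ be the integer part of the claimed lower bound. If $r=0$ there is nothing to prove. Otherwise $r/m$ is as small as we wish, and we must exclude $\HD(\lm)\le r$. We work on $\cE(m)\cap\cE(r)$ and the event of Lemma \ref{lem-gauss}(ii).

Let $\lm$ be any value with $\HD(\lm)\le r$. By \eqref{test}, \eqref{over} and \eqref{B}, we have $c\sigma\sqrt Lk^{3/2}\le Bk^2$ for some $k\le\Lambda r$. Since $r/m$ is small, the term $\eta_m$ in $B$ can be absorbed, and
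\begin{equation}\label{low1}
\lm/m^2\ge c\sigma\sqrt{L/r}.
\end{equation}
The left side of \eqref{center} is at most $A_jr$ in modulus. So Lemma \ref{lem-center} with $\rho=r$, together with (B2), gives
\begin{equation}\label{low2}
\max_j|Y_j|\le Car+C\sigma\sqrt{Lr}/m .
\end{equation}

(b) For fixed $\lm$, the variables $Y_1,Y_3,\dots$ are independent Gaussians with variances at least $\sigma^2/M$. Whatever their means,
\[
P\{\max_j|Y_j|\le x\sigma/\sqrt M\}\le P\{|N(0,1)|\le x\}^{J/2}.
\]
This is at most $\delta/5$ for $x=\sqrt L$ and $J$ large, and for a small constant $x$ and all other $J$. So we may also assume $\max_j|Y_j|\ge c\eta_m$. In addition $\max_j|Y_j|\ge\omega\lm/m^2-C\eta_m$. A convex combination of the two bounds gives $\max_j|Y_j|\ge c(\omega\lm/m^2+\eta_m)$. The last term of \eqref{low2} is negligible against this. Then \eqref{low1} and \eqref{low2} give $r\ge c_2H(\lm)$, with $c_2=c_2(K,\delta)$. This contradicts the choice of $r$ if the constant in (b) is less than $c_2$.

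\medskip
(c) The events behind \eqref{low1} and \eqref{low2} do not depend on $\lm$. On them, $\HD(\lm)\le r$ implies
\[
c\,\omega\sigma\sqrt{L/r}\le\omega\lm/m^2\le Car+C\sigma\sqrt{L/m}.
\]
Since $r/(\omega^2m)$ is small, the last term can be absorbed. This gives $r^3\ge c_3\omega^2\sigma^2L/a^2$, with $c_3=c_3(K,\delta)$. It contradicts the choice of $r$ if the constant in (c) is small. $\Box$

\head{Proof of Corollary \ref{cor}}
The inequality $x+y\ge x^{1/3}y^{2/3}$ gives $H(\lm)\ge R_*$ for all $\lm$, and direct substitution gives $H(\lm_*)\le3R_*$. The ratio $R_*/m$ is small, and so is $\lm_*/(am^3)\le\{\sigma^2L/(a^2m^3)\}^{1/4}$. Thus $\lm_*$ lies in the range of Theorem \ref{thm-order}(a), and parts (a) and (b) give the first claim. If the first term of $R_*$ is the larger, it is at most $\omega^2m$, and part (c) gives the second claim. $\Box$

\head{Proof of Theorem \ref{thm-stair}}
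Let $s_j=s_{j+1}=1$. We may assume $r=\lfloor cm\rfloor\ge1$. With probability at least $1-\delta$, the event of Lemma \ref{lem-gauss}(i) holds and $T(2\ell_{j+1})\le C\sigma\sqrt{\ell_{j+1}}$, with $T$ as in the proof of that lemma.

Suppose $\HD(\lm)\le r$ for some $\lm$. On $I_{j+1}$ we have $\hmu=\Pi y$ and $|\Pi\veps|\le C\sigma/\sqrt m$, and $\mu^0$ is convex. For $f_t=(t_j+k-t)_+$, Lemma \ref{lem-cvx} gives $\ip fe\le\ip f{\Pi\veps}$. By \eqref{test}, $\sigma k^{3/2}\le Ck^2\sigma/\sqrt m$ for some $k\le\Lambda r$. This is impossible when $c$ is small. $\Box$

\head{Proof of Theorem \ref{thm-sign}}
We use a primal--dual construction with a certificate of minimal norm, as in Wainwright (2009) and Duval and Peyr\'e (2015). Let $\cL$ be the space of vectors with no kinks outside $\{t_1,\dots,t_J\}$, and let $\Pi_0$ be the orthogonal projection onto $\cL$. All segments have length of order $n$. So every $\phi\in\cL$ has entries $O(n^{-1/2}\|\phi\|_2)$ and slopes $O(n^{-3/2}\|\phi\|_2)$. Also $\|\Pi_0\veps\|_2=O_P(\sigma)$.

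Let $\bar u$ minimize $\|\Delta\bar u\|_2$ among sequences that vanish at $0,1,n,n+1$ and satisfy $\bar u_{t_j}=s_j$. Put $g=\Delta\bar u$. The first order condition says that $g\in\cL$. Comparison with a smooth interpolant gives $\|g\|_2=O(n^{-3/2})$. So $g$ has entries $O(n^{-2})$ and slopes $O(n^{-3})$.

\medskip
(a) By Theorem \ref{thm-stair}, the signs alternate for large $n$. If $\HD(\lm)=0$, then $u-\lm\bar u$ vanishes at the true kinks, so $\Delta(u-\lm\bar u)$ is orthogonal to $\cL$. Hence $y-\hmu=\zeta$, where $\zeta=(I-\Pi_0)\veps+\lm g$. Since $u$ has an extremum at $t_1$,
\[
\Big|\sum_{t\le t_1}\zeta_t\Big|=|u_{t_1+1}-u_{t_1}|\le|\zeta_{t_1}|\le O_P(\sigma)+C\lm/n^2 .
\]
Unconditionally, $\sum_{t\le t_1}\zeta_t$ is Gaussian with variance $\sigma^2\|(I-\Pi_0)\chi\|_2^2$, where $\chi_t=1\{t\le t_1\}$. For $\phi\in\cL$, one of $|\phi_{t_1}|$ and $|1-\phi_{t_1}|$ is at least $1/2$, so $\|\chi-\phi\|_2^2\ge cn$. The variance is therefore at least $c\sigma^2n$. So the display can hold with probability tending to one only if $\lm/(\sigma n^{5/2})\to\infty$.

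For large $n$, the event $\{\HD(\lm)=0\}\cap\cE(m)$ is not empty. Apply Lemma \ref{lem-center} on it, with $r=1$ and $\rho=m$. By \eqref{top}, $\lm=O(an^3)$. The left side of \eqref{center} vanishes, so $\gamma_j-\gamma_{j+1}=O(n^{-3})$. Hence the numbers $\ell_j/|s_j-s_{j-1}|^{1/2}$ differ by $O(1)$, which gives $t_j=n\tau_j+O(1)$.

\medskip
(b) Let $d_t=\min_{1\le j\le J}|t-t_j|$. We first show that, for large $n$,
\begin{equation}\label{margin}
1-|\bar u_t|\ge c\,d_t^2/n^2\qquad\text{for all }t .
\end{equation}
On $[t_{j-1}-1,t_j+1]$, the sequence $\bar u$ agrees with a cubic polynomial $U_j$. We have $U_j''=g$ on segment $j$ and $U_j'''=O(n^{-3})$. Put $\nu_j=(\bar u_{t_j+1}-\bar u_{t_j-1})/2$. Then $U_j'(t_j)$ and $U_{j+1}'(t_j)$ both equal $\nu_j+O(n^{-3})$. Since $\bar u_0=\bar u_1=0$, we have $U_1(\frac12)=O(n^{-2})$ and $U_1'(\frac12)=O(n^{-3})$, and similarly at $n+\frac12$. For the rest of the proof we therefore reset $t_0=\frac12$ and $t_{J+1}=n+\frac12$, adjust $\ell_j$ and $\gamma_j$ accordingly, and put $\nu_0=\nu_{J+1}=0$.

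Express each cubic through its values and derivatives at the ends of its segment. The equation $U_j''(t_j)=U_{j+1}''(t_j)$ becomes
\begin{equation}\label{spline}
\frac{2\nu_{j-1}+4\nu_j}{\ell_j}+\frac{4\nu_j+2\nu_{j+1}}{\ell_{j+1}}=s_j(\gamma_j-\gamma_{j+1})+O(n^{-4}).
\end{equation}
Put $\xi_j=t_j-\frac12-n\tau_j$, so that $|\xi_j|\le\frac12$, and put $\xi_0=\xi_{J+1}=0$. With $\gamma=6/(n\tau_1)^2$,
\[
\gamma_j=\gamma\{1-2(\xi_j-\xi_{j-1})/\ell_j\}+O(n^{-4}).
\]
Write $\nu_j=s_j\gamma\theta_j$. Let $Q$ be the $J\times J$ matrix whose nonzero entries are $Q_{j,j-1}=\ell_{j+1}/(\ell_j+\ell_{j+1})$ and $Q_{j,j+1}=\ell_j/(\ell_j+\ell_{j+1})$. Since the signs alternate, \eqref{spline} reads $(2I-Q)\theta=-(I-Q)\xi+O(1/n)$. Therefore
\[
\theta=-\Big(\frac12I-\sum_{i\ge1}2^{-i-1}Q^i\Big)\xi+O(1/n).
\]
The matrix $Q$ describes a random walk that is killed on leaving $\{1,\dots,J\}$. So all $Q^i$ have row sums at most $1$, and $Q^J$ has row sums at most $1-c$. It follows that $|\theta_j|\le\frac12-c_4$ for large $n$, with $c_4=c_4(J)>0$. For integers $1\le k\le cn$, Taylor's formula now gives
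\[
1-s_j\bar u_{t_j\pm k}=\gamma(k^2/2\mp\theta_jk)+O(k^3/n^3)\ge c_4\gamma k^2/2 .
\]
Moreover, $U_j$ is within $O(1/n)$ of the strictly monotone cubic with end values $s_{j-1},s_j$ and zero end derivatives. So $s_j\bar u>0$ near $t_j$, and $|\bar u_t|$ is bounded away from $1$ where $d_t\ge cn$. This proves \eqref{margin}.

Define
\[
\widetilde\mu=\mu^0+\Pi_0\veps-\lm g,\qquad u^\veps_x=\sum_t(x-t)_+\{(I-\Pi_0)\veps\}_t .
\]
Then $y-\widetilde\mu=\Delta(\lm\bar u+u^\veps)$. The sequence $u^\veps$ vanishes at $0,1,n,n+1$ and at the true kinks, because the corresponding hinges lie in $\cL$. Its increments are partial sums of $(I-\Pi_0)\veps$, so they are uniformly $O_P(\sigma\sqrt n)$. Hence $|u^\veps_t|\le d_t\,O_P(\sigma\sqrt n)$ uniformly in $t$. By \eqref{margin} and $\lm/(\sigma n^{5/2})\to\infty$, we have $|\lm\bar u+u^\veps|\le\lm$ with probability tending to one.

Finally, $\Delta\widetilde\mu_{t_j}=s_ja_j+O(\lm/n^3)+O_P(\sigma n^{-3/2})$. For $\lm\le c\,an^3$ with $c$ small, this has sign $s_j$ with probability tending to one. Then \eqref{kkt} holds, so $\hmu=\widetilde\mu$ and $\HD(\lm)=0$. $\Box$

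\head{Proof of Theorem \ref{thm-both}}
Call a segment {\it long} if its length is at least $(n-1)/\{2(J+1)\}$. The long segments have total length at least $(n-1)/2$. For small $c$, each has length at least $2\Lambda(r+1)$.

Call a long segment $[t_j,t_{j+1}]$ {\it good} if the event of Lemma \ref{lem-gauss}(i) holds with radius $r+1$. For the first segment we use the mirror image of this event at $t_1$. By Markov's inequality, with probability at least $1-\delta$ the good segments have total length at least $(n-1)/4$. This event does not depend on $\lm$.

Suppose $\HD(\lm)\le r$, and let $[t_j,t_{j+1}]$ be good. Since $2r<m$, the last estimated kink $p$ within $r$ of $t_j$ has sign $s_j$, and the next node is at least $t_{j+1}-r$. Let $l$ be the affine function equal to $e$ on $[t_j+r,t_{j+1}-r]$. By \eqref{test} and \eqref{over}, there is $k\le\Lambda(r+1)$ with
\[
\max_{[p,\,t_j+k]}|l|\ge\sigma/\sqrt k .
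\]
If $r=0$ and only the kink set is recovered, then $p=t_j$ and $e=l$ on the segment. The same bound holds, because Lemma \ref{lem-gauss}(i) covers both signs.

The function $l$ is affine, and it equals $e$ on an interval that covers at least half of the interior of the segment. So the sum of $e_t^2$ over the interior is at least $c\,\ell_{j+1}\sigma^2/(r+1)$. Summing over the good segments completes the proof. $\Box$

\begin{thebibliography}{99}\small
\bibitem{bcf} Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. {\it J. R. Stat. Soc. B} {\bf 81}, 649--672.
\bibitem{ddm} Do, L., Do, D. and McKinley, S. A. (2026). Consistency of penalized maximum likelihood estimation for multidimensional change-in-velocity detection. arXiv:2610.04191.
\bibitem{dp} Duval, V. and Peyr\'e, G. (2015). Exact support recovery for sparse spikes deconvolution. {\it Found. Comput. Math.} {\bf 15}, 1315--1355.
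\bibitem{fml} Fearnhead, P., Maidstone, R. and Letchford, A. (2019). Detecting changes in slope with an $L_0$ penalty. {\it J. Comput. Graph. Statist.} {\bf 28}, 265--275.
\bibitem{f} Feder, P. I. (1975). On asymptotic distribution theory in segmented regression problems---identified case. {\it Ann. Statist.} {\bf 3}, 49--83.
\bibitem{ga} Gao, X. and Ahmed, S. E. (2021). Joint linear trend recovery using $\ell_1$ regularization. arXiv:2104.14827.
\bibitem{gjw} Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. {\it Ann. Statist.} {\bf 29}, 1653--1698.
\bibitem{glcs} Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. {\it Ann. Statist.} {\bf 48}, 205--229.
\bibitem{kkbg} Kim, S.-J., Koh, K., Boyd, S. and Gorinevsky, D. (2009). $\ell_1$ trend filtering. {\it SIAM Rev.} {\bf 51}, 339--360.
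\bibitem{llw} Leng, C., Lin, Y. and Wahba, G. (2006). A note on the lasso and related procedures in model selection. {\it Statist. Sinica} {\bf 16}, 1273--1284.
\bibitem{lsrt} Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. arXiv:1606.06746.
\bibitem{mc} Mehrizi, R. V. and Chenouri, S. (2020). Detection of change points in piecewise polynomial signals using trend filtering. arXiv:2009.08573.
\bibitem{ov} Ortelli, F. and van de Geer, S. (2021). Prediction bounds for higher order total variation regularized least squares. {\it Ann. Statist.} {\bf 49}, 2755--2773.
\bibitem{rwa} Rojas, C. R. and Wahlberg, B. (2014a). On change point detection using the fused lasso method. arXiv:1401.5408.
\bibitem{rwb} Rojas, C. R. and Wahlberg, B. (2014b). How to monitor and mitigate stair-casing in $\ell_1$ trend filtering. arXiv:1412.0607.
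\bibitem{w} Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\it IEEE Trans. Inform. Theory} {\bf 55}, 2183--2202.
\end{thebibliography}

\end{document}
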